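\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{float,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}[definition]

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\polylog}{polylog}
\newcommand{\D}{\mathscr{D}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ord}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Black Box Hamiltonian Learning from an Exact Linear System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the $r$ coefficients of a Hamiltonian with
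interaction degree $\D$ can be learned from its unitary dynamics within the
bounds of Gu, Cincio and Coles. Earlier proofs control the dynamics to high
order in time, so that it can be interpolated or inverted. We instead integrate
the equation of motion once. The result is an exact linear system whose entries
can all be measured, and Bessel's inequality puts its matrix within $1/2$ of
the identity. The remaining tools are greedy coloring and Hoeffding's
inequality. The argument also lowers the query complexity from
$\Ord(\D^4\epsilon^{-2}\log(r/\delta)\polylog(\D/\epsilon))$ to
$\Ord(\D^3\epsilon^{-2}\log(r/\delta))$ and removes the polylogarithmic factor
from the classical processing time.
\end{abstract}

\section{Introduction}

The dynamics of a closed quantum system is fixed by its Hamiltonian $H$, so
measuring $H$ is a basic step in testing a model of a material or calibrating a
device. For a many-body system, the number of experiments should grow only
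slowly with the number of qubits, and each experiment should be easy to run.

We use the black box model of \citet{gu}. In one \emph{query}, we prepare a
state $\rho_0$ on $n$ qubits, let it evolve to $e^{-iHt}\rho_0e^{iHt}$ for a
time $t\ge0$ of our choice, and measure single-qubit Paulis on distinct qubits.
There are no ancillas and no gates during the evolution. The inputs have the
form
\begin{equation}\label{eq:input}
  \rho_0=2^{-n}\prod_j(\Id\pm E_j),
\end{equation}
where the $E_j$ are non-identity Pauli strings with disjoint supports. Such a
state is a uniform mixture of products of single-qubit Pauli
eigenstates.\footnote{These are the states prepared by Algorithm~3 of
\citet{gu}. The introduction of that paper lists only the $+1$ eigenstates and
the maximally mixed state, but its algorithm needs eigenstates of both signs as
soon as a term has weight two.}

The usual way to find a coefficient of $H$ is to estimate the slope of an
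expectation value at $t=0$. The slope cannot be sampled directly, and most of
the analysis goes into the bias of the approximation that replaces it. However,
the slope at \emph{any} time is a linear combination of the unknown
coefficients, and the weights in this combination are again expectation values.
If we measure the weights as well, nothing has to be approximated. What remains
is to show that the resulting equations are well conditioned, and one
commutator is enough for that.

\section{Preliminaries}

We begin with the problem and the class of Hamiltonians, both taken from
\citet{gu}.

\begin{definition}[Hamiltonian learning problem]
Let $H=\sum_{a=1}^r\theta_aP_a$, where the $P_a$ are known, distinct,
non-identity Pauli strings and $\Theta=(\theta_1,\dots,\theta_r)\in\mathbb R^r$
is unknown. Given $0<\epsilon<1$ and $0<\delta\le1/2$, the task is to output a
vector $x$ with $\|x-\Theta\|_\infty\le\epsilon\|\Theta\|_\infty$, except with
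probability at most $\delta$.
\end{definition}

\begin{definition}[Sparsely interacting Hamiltonian]
The interaction graph $\mathcal G$ has a vertex for each term, and it joins two
distinct terms when their supports overlap. Its maximum degree is $\D$, and $H$
is sparsely interacting if $\D$ does not grow with $n$. We write $d=\D+1$. Each
term overlaps at most $d$ terms, itself included.
\end{definition}

We track the dependence on $d$ throughout, and we place no bound on the weights
of the terms. The protocol of \citet{gu} is given the scale $\|\Theta\|_\infty$
through its evolution time. We are given it too, and we choose the unit of time
so that $\|\Theta\|_\infty=1$. The proofs use only $|\theta_a|\le1$, so a known
upper bound $\Lambda$ on the coefficients gives error $\epsilon\Lambda$.

Classical time is also counted as in that paper. The graph $\mathcal G$ is
given, preparing \eqref{eq:input} is part of the query, and an arithmetic
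operation or a product of two Pauli strings is one step. We form only
$\Ord(dr)$ such products.

For Hermitian operators $F$ and $G$, put
\[
  \ip FG=2^{-n}\Tr(FG),\qquad \|F\|_2=\ip FF^{1/2},\qquad F(t)=e^{iHt}Fe^{-iHt}.
\]
Pauli strings are orthonormal in this inner product, and $\|F(t)\|_2=\|F\|_2$.
A \emph{signed Pauli} is a non-identity Pauli string times $\pm1$. If two
signed Paulis $F$ and $G$ anticommute, then $iFG$ is a signed Pauli and
$i[F,G]=2iFG$.

We use two standard facts.
\begin{itemize}
\item \emph{Greedy coloring.} A graph with all degrees less than $k$ can be
properly colored with $k$ colors, in time $\Ord(k)$ per vertex.
\item \emph{Hoeffding's inequality} \citep{hoeffding}. If $Z$ is a sum of at
most $m$ independent variables, each confined to an interval of length $\ell$,
then $\Pr(|Z-\E Z|>\eta)\le2\exp(-2\eta^2/(m\ell^2))$.
\end{itemize}

\section{Prior work and our contribution}

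Short-time slopes were used for Hamiltonian learning by \citet{dasilva}. With a
plain finite difference, the number of queries scales as $\epsilon^{-4}$
\citep{zubida}. \citet{franca} reached nearly $\epsilon^{-2}$ by polynomial
interpolation. The main theorem of \citet[Theorem~3]{gu} makes the dependence
on the degree explicit. It solves the learning problem with query complexity
and classical processing time
\begin{equation}\label{eq:gcc}
  \Ord\!\left(\frac{\D^4\log(r/\delta)\polylog(\D/\epsilon)}{\epsilon^2}\right)
  \quad\text{and}\quad
  \Ord\!\left(\frac{\D^2r\log(r/\delta)\polylog(\D/\epsilon)}{\epsilon^2}\right),
\end{equation}
respectively. The proof bounds iterated commutators of every order, and then
bounds the bias and variance of a differentiated Chebyshev interpolant.
Interpolation remains in use for open systems \citep{ivashkov,song}.
\citet{zhou} replace it by an unbiased derivative estimator with random
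evolution times. The bandwidth of their kernel is set by the norm of $H$, which
in our setting grows with the system size.

A second approach, due to \citet{haah}, measures correlators at one fixed time
and inverts their nonlinear dependence on $\Theta$. \citet{lewis} simplify the
inversion to a Richardson iteration, and \citet{song} use a similar
contraction. These algorithms must compute the correlators of a trial
Hamiltonian. Their analyses therefore rest on a series expansion, on bounds for
its higher-order terms, and on a procedure for evaluating it.

A third approach solves a linear system whose matrix is itself measured
\citep{bairey}. For dynamics, \citet{zubida} suggested using the integrated
Ehrenfest equation, and this \emph{integral method} was developed and applied
by \citet{olsacher} and \citet{kraft}. The accuracy of such a method depends on
the conditioning of a matrix that involves the unknown Hamiltonian.

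Our proof follows the third approach. The contribution is a choice of inputs
and observables for which the integrated system is diagonally dominant, with a
proof of a few lines (Theorem~\ref{thm:linear}). We are not aware of an earlier
bound of this kind for the integral method. It leads to query complexity and
classical processing time
\begin{equation}\label{eq:ours}
  \Ord\!\left(\frac{d^3\log(r/\delta)}{\epsilon^2}\right)
  \quad\text{and}\quad
  \Ord\!\left(\frac{d^2r\log(r/\delta)}{\epsilon^2}\right),
\end{equation}
and these imply \eqref{eq:gcc} for the same problem in the same access model.
The protocol differs from Algorithm~3 of \citet{gu}. Since their theorem names
that algorithm, Appendix~\ref{app:cheb} verifies \eqref{eq:gcc} for it
separately. The main proof does not use that appendix.

The other ingredients are borrowed. The correlator $\ip{R_a}{Q_a(t)}$ below and
the use of graph coloring appear in \citet{haah} and \citet{gu}. Estimating a
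correlator from a random input eigenstate goes back at least to
\citet{flammia} and \citet{dasilva}. Our update is a Richardson iteration, as
in \citet{lewis}, with a measured linear map in place of a computed nonlinear
one. Tightening the accuracy geometrically is also standard; see, for example,
\citet{bakshi}.

\section{Methods}

\subsection{Outline of our approach}

\begin{enumerate}
\item \textbf{Integrate the equation of motion.} This gives an exact identity
$M\Theta=y$, where the entries of $M$ and $y$ are Pauli correlators.
\item \textbf{Compare $M$ with the identity.} A row of $M-I$ lists at most $d$
Pauli coefficients of the average displacement of one observable. That
observable moves at speed at most $2\sqrt d$, so the row is small for times of
order $1/d$.
\item \textbf{Sample the entries simultaneously.} With random input signs, one
query gives unbiased samples of any set of correlators on disjoint regions.
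\item \textbf{Recover the coefficients.} The map $x\mapsto x+y-Mx$ at least
halves the distance to $\Theta$. We iterate it with fresh samples.
\end{enumerate}

\subsection{Constructing the Linear System}

\begin{definition}[Probes]
For each term $P_a$, fix a single-qubit Pauli $Q_a$ that anticommutes with it.
Set
\[
  R_a=iP_aQ_a,\qquad
  S_a=\{b: P_b\text{ anticommutes with }R_a\},\qquad
  W_{ab}=iR_aP_b\quad(b\in S_a).
\]
\end{definition}

Since $\supp R_a=\supp P_a$, each term indexed by $S_a$ overlaps $P_a$, and so
$|S_a|\le d$. Also $a\in S_a$, and
\begin{equation}\label{eq:probes}
  W_{aa}=-P_aQ_aP_a=Q_a,\qquad \ip{W_{ab}}{W_{ac}}=\ip{P_b}{P_c}.
\end{equation}
Thus $\{W_{ab}\}_{b\in S_a}$ is an orthonormal family that contains $Q_a$.

\begin{example}
In a transverse field Ising chain, let $P_a=\sigma_x^{(j)}$ for an interior
site $j$, and take $Q_a=\sigma_z^{(j)}$. Then $R_a=\sigma_y^{(j)}$, and $S_a$
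consists of this field term and the two adjacent bonds. The three operators
$W_{ab}$ are $\sigma_z^{(j)}$, $-\sigma_z^{(j-1)}\sigma_x^{(j)}$ and
$-\sigma_x^{(j)}\sigma_z^{(j+1)}$.
\end{example}

\begin{definition}[Linear system]
Let $\tau=1/(2d)$. Define $y\in\mathbb R^r$ and $M\in\mathbb R^{r\times r}$ by
\[
  y_a=d\,\ip{R_a}{Q_a(\tau)},\qquad
  M_{ab}=\frac1\tau\int_0^\tau\ip{W_{ab}}{Q_a(t)}\,\mathrm dt\quad(b\in S_a),
\]
with $M_{ab}=0$ for $b\notin S_a$.
\end{definition}

\begin{example}
For one qubit with $H=\theta\sigma_x$, we have
$\sigma_z(t)=\cos(2\theta t)\sigma_z+\sin(2\theta t)\sigma_y$ and $\tau=1/2$.
The finite difference $y=\sin\theta$ is a biased estimate of $\theta$. The
measurable quantity $M=(\sin\theta)/\theta$ accounts for this bias exactly.
\end{example}

\begin{theorem}[Exact linear system]\label{thm:linear}
We have $M\Theta=y$. Moreover, $\|(I-M)z\|_\infty\le\frac12\|z\|_\infty$ for
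every $z\in\mathbb R^r$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:linear}.
\end{proof}

\subsection{Recovering the Coefficients}

To use Theorem~\ref{thm:linear}, we need samples of $y$ and $M$. We collect
them in a fixed sequence of queries, which we call a \emph{sweep}.

\begin{lemma}[Simultaneous sampling]\label{lem:sweep}
A sweep of at most $9d^2$ queries, each with $t\le\tau$, produces $\pm1$-valued
random variables $u_{ak}$ $(1\le k\le d)$ and $v_{ab}$ $(b\in S_a)$ for every
$a$, with
\[
  \E u_{ak}=y_a/d,\qquad \E v_{ab}=M_{ab}.
\]
For each fixed $a$, these variables are independent. The classical time is
$\Ord(dr)$ per sweep, after a one-time setup cost of $\Ord(d^2r)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{theorem}[Hamiltonian learning with unitary dynamics]\label{thm:main}
Algorithm~\ref{alg:learn} solves the Hamiltonian learning problem with
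$\Ord(d^3\epsilon^{-2}\log(r/\delta))$ queries and classical processing time
$\Ord(d^2r\epsilon^{-2}\log(r/\delta))$. The queries are nonadaptive, and each
has evolution time at most $1/(2d\|\Theta\|_\infty)$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:linear}, an update reduces an error of $3\epsilon/2$ to
$3\epsilon/4$, and sampling adds at most $\epsilon/4$ with high probability.
Appendix~\ref{app:main} gives the details.
\end{proof}

\begin{algorithm}[H]
\caption{Hamiltonian learning from the integrated equation of motion}
\label{alg:learn}
\begin{algorithmic}[1]
\Procedure{Learn}{$\epsilon,\delta$}
\If{$\epsilon\ge1$} \Return $0\in\mathbb R^r$
\EndIf
\State $x\gets\textsc{Learn}(3\epsilon/2,\ \delta/2)$
\State Run $N=\lceil64d\epsilon^{-2}\ln(4r/\delta)\rceil$ new sweeps
\For{$a\gets1,\dots,r$}
\State $g_a\gets$ the mean over these sweeps of
$\sum_{k=1}^du_{ak}-\sum_{b\in S_a}v_{ab}x_b$
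\EndFor
\State \Return $x+g$, with each entry clipped to $[-1,1]$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\section{Discussion}

Interpolation and nonlinear inversion both need a description of the dynamics
that is accurate to within $\epsilon$. This is why they expand to an order that
grows as $\epsilon\to0$. Here the higher orders are contained in $M$, which is
measured. The analysis only has to locate $M$ to within $1/2$, whatever the
value of $\epsilon$, and a first-order estimate does this. Consequently there
is no iterated commutator bound, no approximating polynomial and no bias to
balance against noise. The random signs also remove the need for buffer regions
between the probes.

The protocol draws evolution times from an interval, but the interval need not
reach zero. One can integrate over $[\tau/3,2\tau/3]$, where the average of the
bound \eqref{eq:row} is still $1/2$. Then
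$y_a=3d\,\ip{R_a}{Q_a(2\tau/3)-Q_a(\tau/3)}$, which takes $6d$ samples per
sweep in place of $d$. Only the constants change.

We do not claim that \eqref{eq:ours} is optimal. For terms of constant weight,
the result of \citet{lewis} gives a query complexity quadratic in $d$, and it
does not require the terms to be known. With gates during the evolution, a
total evolution time scaling as $1/\epsilon$ is possible \citep{huang}.

\section{Conclusions}

We have derived the guarantee of \citet{gu} for unitary dynamics, with one less
power of the degree and no polylogarithmic overhead, from one integrated
equation of motion and Bessel's inequality. Their separate theorem on Gibbs
states is not treated here. The derivative of a thermal expectation value with
respect to inverse temperature involves every term of $H$, so the analogous
linear system is not sparse. It would be interesting to find an equally direct
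argument in that setting.

\appendix

\section{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

\begin{proof}
Fix $a$. The Heisenberg equation and cyclicity of the trace give
\[
  \frac{\mathrm d}{\mathrm dt}\ip{R_a}{Q_a(t)}
  =\ip{R_a}{i[H,Q_a(t)]}
  =\ip{i[R_a,H]}{Q_a(t)}
  =2\sum_{b\in S_a}\theta_b\ip{W_{ab}}{Q_a(t)}.
\]
Integrate over $[0,\tau]$ and divide by $2\tau=1/d$. Since $\ip{R_a}{Q_a}=0$,
the result is $y_a=(M\Theta)_a$.

Next, $i[H,Q_a]=2\sum_b\theta_b\,iP_bQ_a$, where the sum runs over the at most
$d$ terms that anticommute with $Q_a$. The operators $iP_bQ_a$ are orthonormal,
so $\|i[H,Q_a]\|_2\le2\sqrt d$. The derivative of $Q_a(t)$ is a unitary
conjugate of $i[H,Q_a]$, and hence $\|Q_a(t)-Q_a\|_2\le2\sqrt d\,t$. By
\eqref{eq:probes} and the Cauchy--Schwarz and Bessel inequalities,
\begin{equation}\label{eq:row}
  \sum_{b\in S_a}\bigl|\ip{W_{ab}}{Q_a(t)}-I_{ab}\bigr|
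  =\sum_{b\in S_a}\bigl|\ip{W_{ab}}{Q_a(t)-Q_a}\bigr|
  \le\sqrt d\,\|Q_a(t)-Q_a\|_2\le2d\,t.
\end{equation}
Averaging over $t\in[0,\tau]$ gives $\sum_b|M_{ab}-I_{ab}|\le d\,\tau=1/2$.
This holds for every row $a$, which proves the second claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:sweep}]
Take pairwise disjoint sets of qubits, the $j$th of which supports a signed
Pauli $E_j$ and a single-qubit Pauli $O_j$. Draw independent uniform signs
$s_j$ and prepare $\rho_s=2^{-n}\prod_j(\Id+s_jE_j)$. Evolve for time $t$ and
measure every $O_j$, with outcome $o_j$. Independence of the signs gives
$\E[s_j\rho_s]=2^{-n}E_j$, so
\[
  \E[s_jo_j]=\Tr\bigl(\E[s_j\rho_s]\,O_j(t)\bigr)=\ip{E_j}{O_j(t)}.
\]
It remains to sort the correlators we need into groups with disjoint supports.

For the $u_{ak}$, color $\mathcal G$ with $d$ colors. Make $d$ queries for each
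color class, with $t=\tau$ and $(E,O)=(R_a,Q_a)$ for each $a$ in the class.
This takes at most $d^2$ queries.

For the $v_{ab}$, give each pair $(a,b)$ with $b\in S_a$ the region
$\supp P_a\cup\supp P_b$, which supports $W_{ab}$ and $Q_a$. We color the pairs
in two passes to keep the setup fast. Each index occurs in fewer than $2d$
pairs, so greedy coloring splits the pairs into at most $4d$ layers, within
which no two pairs share an index. A region meets the supports of at most $2d$
terms, including its own, so it meets fewer than $2d$ other regions of its
layer. A second coloring therefore splits each layer into at most $2d$ groups
with disjoint regions. Make one query for each group, with a fresh uniform
$t\in[0,\tau]$ and $(E,O)=(W_{ab},Q_a)$ for each pair in the group. This takes
at most $8d^2$ queries.

For a fixed $a$, the variables come from different queries, so they are
independent. The colorings take time $\Ord(d)$ for each of the $r$ terms and
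each of the at most $dr$ pairs. A sweep yields at most $2dr$ variables, each
the product of two signs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The output of $\textsc{Learn}(\epsilon,\delta)$ always lies in $[-1,1]^r$. We
show by induction on the recursion depth that it is within $\epsilon$ of
$\Theta$, except with probability at most $\delta$. This is clear for
$\epsilon\ge1$. Otherwise, the recursive call gives
$\|x-\Theta\|_\infty\le3\epsilon/2$, except with probability at most
$\delta/2$. Condition on such an $x$.

The new sweeps are independent of $x$. By Lemma~\ref{lem:sweep} and
Theorem~\ref{thm:linear}, $\E g=y-Mx=M(\Theta-x)$, and therefore
\[
  x+g-\Theta=(I-M)(x-\Theta)+(g-\E g).
\]
The first term on the right has $\ell_\infty$ norm at most $3\epsilon/4$. Each
$g_a$ is a sum of at most $2dN$ independent variables in $[-1/N,1/N]$, so
Hoeffding's inequality gives
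\[
  \Pr\bigl(|g_a-\E g_a|>\epsilon/4\bigr)
  \le2\exp\Bigl(-\frac{N\epsilon^2}{64d}\Bigr)\le\frac{\delta}{2r}.
\]
By a union bound over $a$, we have $\|x+g-\Theta\|_\infty\le\epsilon$, except
with a further probability of at most $\delta/2$. Clipping cannot increase the
error, because $\Theta\in[-1,1]^r$. This completes the induction.

The call at depth $j$ has parameters $(3/2)^j\epsilon$ and $2^{-j}\delta$. The
total number of sweeps is thus at most
\[
  \sum_{j\ge0}\frac{65d}{\epsilon^2}\Bigl(\frac49\Bigr)^j
  \ln\frac{2^{j+2}r}{\delta}
  =\Ord\Bigl(\frac{d\log(r/\delta)}{\epsilon^2}\Bigr).
\]
Each sweep costs at most $9d^2$ queries and $\Ord(dr)$ classical time,
including its share of the update. The setup cost $\Ord(d^2r)$ is absorbed, and
\eqref{eq:ours} follows. No query depends on an earlier outcome, and in the
original units $\tau=1/(2d\|\Theta\|_\infty)$.
\end{proof}

\section{The Chebyshev Protocol}\label{app:cheb}

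This appendix concerns only Algorithm~3 of \citet{gu}. It follows their
strategy and uses a standard count of nested commutators
\citep[compare][]{haah,bakshi}.

That algorithm colors the terms with at most $\D^2+1$ colors, so that terms of
one color are at distance at least three in $\mathcal G$. For a color class
$V$, it prepares $\rho=2^{-n}\prod_{a\in V}(\Id+R_a)$ and measures all $Q_a$
with $a\in V$. It takes $N$ shots at each time $t_\ell=A(1+z_\ell)/2$, where
$z_1,\dots,z_L$ are the roots of the Chebyshev polynomial $T_L$. From the
sample means $\hat f_\ell$, it estimates the slope at $0$ of
$f(t)=\Tr(\rho\,Q_a(t))$ by
\[
  \sum_{\ell=1}^Lw_\ell\hat f_\ell,\qquad
  w_\ell=\frac4{AL}\sum_{m=1}^{L-1}(-1)^{m+1}m^2\,T_m(z_\ell).
\]
We take a single group in its median of means, and we output half the estimated
slope.\footnote{The printed algorithm omits this factor of two. We also
normalize its input state, and we take the nodes from Definition~4 of that
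paper, since the pseudocode misprints them.}

\begin{proposition}
With $A=1/(4d)$, a suitable $L=\Ord(\log(2d/\epsilon))$ and a suitable $N$,
this algorithm solves the learning problem within the bounds \eqref{eq:gcc}.
\end{proposition}

\begin{proof}
Write $f(t)=\sum_mc_mt^m$. A term $P_b$ that anticommutes with $Q_a$ overlaps
$P_a$, and hence no other member of $V$. So
$\Tr(\rho\,iP_bQ_a)=\ip{\Id+R_a}{iP_bQ_a}=I_{ab}$, which gives $c_1=2\theta_a$.

Consider a nonzero $m$-fold nested commutator of terms with $Q_a$. The $j$th
term from the inside must overlap $Q_a$ or one of the $j-1$ earlier terms,
which leaves at most $jd$ choices. There are thus at most $m!\,d^m$ such
commutators, each of operator norm $2^m$, and so $|c_m|\le(2d)^m$. On $[0,A]$,
the function $f$ is therefore within $2^{1-L}$ of its Taylor polynomial of
degree $L-1$.

For $0\le k<L$ and $1\le m<L$, the sum $\sum_\ell T_k(z_\ell)T_m(z_\ell)$ is
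$L/2$ if $k=m$ and zero otherwise. Also $T_k'(-1)=(-1)^{k+1}k^2$, and
$|T_k|\le1$ on $[-1,1]$ \citep{mason}. It follows that $|w_\ell|\le6dL^2$, and
that $\sum_\ell w_\ell\,p(t_\ell)=p'(0)$ for $p(t)=T_k(2t/A-1)$, hence for
every polynomial $p$ of degree below $L$. For $L\ge2$, the bias of the slope is
then at most $12dL^32^{-L}$. This is at most $\epsilon$ for some
$L=\Ord(\log(2d/\epsilon))$.

By Hoeffding's inequality, the estimated slope differs from its mean by more
than $\epsilon$ with probability at most $2\exp(-N\epsilon^2/(72d^2L^5))$. Take
$N=\lceil72d^2L^5\epsilon^{-2}\ln(2r/\delta)\rceil$. Then all $r$ slopes are
accurate to $2\epsilon$, and all coefficients to $\epsilon$, except with
probability at most $\delta$. The algorithm makes at most $(\D^2+1)NL$ queries
and takes time $\Ord(rNL)$, including $\Ord(rd^2)$ for the coloring.
\end{proof}

\end{document}
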